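# Gradient Descent at the Topology Trivialization Transition of Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how zero-temperature dynamics relaxes at the transition where the landscape of a spherical spin glass in a random magnetic field becomes topologically trivial. We treat gradient flow from a random initial point, for every finite mixture containing an interaction of degree $p\ge3$. At the transition the energy above the ground state decays as $t^{-3/2}$, and the two-time correlation obeys $1-C(t,s)\asymp s^{-1/2}(1-s/t)^2$. Upper and lower bounds match up to constant factors. In dimension $N$ they hold with high probability up to times $N^{\delta}$, for some $\delta>0$, throughout the $N^{-1/3}$ critical window. On the trivial side, in the limit $N\to\infty$, the relaxation time diverges as the inverse square of the distance to the transition. Fyodorov conjectured that the critical model ages like the $p=2$ model. At zero temperature we show that aging in the usual sense is absent on every time scale, although scaling in $t/s$ survives with a vanishing amplitude. The proofs identify the dynamics with a least-squares flow on a Hilbert space of trees and establish a sharp Łojasiewicz inequality for that flow.

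## 1 Introduction

Stationary points of random landscapes are counted largely in the hope of learning how a system moves in those landscapes [5]. A natural test of this programme is the *topology trivialization* transition of the spherical $p$-spin glass in a random magnetic field [1, 2]. When the field strength $\sigma$ passes a threshold $\sigma_c$, the mean number of stationary points drops from exponentially large to two.

Fyodorov [1] resolved this drop into two crossovers. In a window of width $N^{-1/3}$ the mean number of minima is governed by the Tracy–Widom law. In a narrower window of width $N^{-1}$ the mean number of stationary points is of order $N$, and at the threshold it is exactly $2N$. This is also the count for the $p=2$ model in zero field, which is known to age [6, 7]. At zero temperature the excess energy of that model decays as $1/t$, and at large times

$$C(t,s)\approx\Big(\frac{2\sqrt{ts}}{t+s}\Big)^{3/2},\qquad\text{so that}\qquad 1-C(t,s)\asymp(1-s/t)^2 .$$

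The concluding section of [1] therefore conjectures similar aging for every $p>2$, everywhere in the window $\sigma-\sigma_c\sim1/N$.

Our aim is to find the actual critical dynamics at zero temperature, where the transition takes place. The answer is contained in formulae (3)–(5) below. The correlation has the same order of dependence on $s/t$ as for $p=2$, but the motion is confined to a cap that shrinks onto the ground state. Thus $C(\lambda s,s)\to1$ for every $\lambda$, and the conjecture fails if aging has its usual meaning. All critical finite mixtures with a term of degree at least three share the same exponents.

Some remarks on earlier work are in order. The mean-field equations for the dynamics are due to Crisanti, Horner and Sommers [8] and Cugliandolo and Kurchan [9]. They were derived rigorously, on bounded time intervals, in [10]. Their long-time behaviour has been controlled at high temperature [11, 12], and Sellke [13] found the limiting low-temperature energy of pure models. Strictly inside the trivial phase the landscape was described in [3], and Huang and Sellke [4] proved fast convergence of low-temperature Langevin dynamics. Those results rely on a Hessian gap that closes at the transition. In the physics literature, off-equilibrium dynamics at continuous glass transitions is studied in [14], and the glassy phase in [15]. We know of no earlier proof of dynamical exponents at the trivialization threshold for $p\ge3$.

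Several of our tools have a history. Tree expansions of iterative algorithms appear in [16, 17], and successive Gaussian conditioning goes back to Bolthausen [18]. For matrix models, control over polynomially long times was obtained in [17, 19, 20]. The expansion of the response in non-crossing pairings is from Guionnet and Mazza [21]. The main new ingredients are the least-squares form of the flow and the gradient inequality of Sec. 3.1.

### 1.1 The model and the main results

We rescale configurations to the unit sphere of $\mathbb R^N$ and let $H$ be *minus* the energy per spin. It is a centred Gaussian polynomial with covariance $\mathbb E\{H(\mathbf x)H(\mathbf y)\}=N^{-1}\xi(\mathbf x\cdot\mathbf y)$, where $\xi(0)=0$. Fix $d\ge2$ and $b>0$, and assume throughout that

$$f(u):=\xi'(u)=\sum_{j=0}^d a_ju^j,\qquad a_j\ge0,\qquad \sum_{j}a_j=1,\qquad \sum_{j\ge2}a_j\ge b. \tag{1}$$

The normalization $f(1)=1$ only fixes the unit of time. The distance to the transition is

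$$\varepsilon=f'(1)-1,\qquad \varepsilon_\pm=\max(\pm\varepsilon,0).$$

The parameter $B$ of [1] equals $\varepsilon/(2+\varepsilon)$, and the trivial phase is $\varepsilon<0$. The $p$-spin model of [1] has $f(u)=\sigma^2+J^2u^{p-1}$ and $\varepsilon=\sigma_c^2-\sigma^2$, with $\sigma_c^2=(p-2)J^2$.

The dynamics is

$$\dot{\mathbf x}_t=\nabla H(\mathbf x_t)-\mu_N(t)\,\mathbf x_t,\qquad \mu_N(t)=\mathbf x_t\cdot\nabla H(\mathbf x_t), \tag{2}$$

where the unit vector $\mathbf x_0$ is independent of $H$. Let $\mathbf x_*$ be a ground state, that is, a maximizer of $H$ on the sphere. Put

$$\mathcal E_N(t)=H(\mathbf x_*)-H(\mathbf x_t),\qquad C_N(t,s)=\mathbf x_t\cdot\mathbf x_s .$$

All constants are positive and depend only on $d$ and $b$. The letters $c$ and $K$ denote constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le KY$. We set $0^{-2}=\infty$.

**Theorem 1.** *There are $\delta,c_0>0$ such that the following hold with probability tending to one as $N\to\infty$, uniformly over coefficients satisfying (1).*

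*(i) For all $1\le s\le t\le c_0\min(N^\delta,\varepsilon^{-2})$,*

$$\mathcal E_N(t)\asymp t^{-3/2},\qquad |\dot{\mathbf x}_t|\asymp t^{-5/4},\qquad 1-\mathbf x_t\cdot\mathbf x_*\asymp t^{-1/2}, \tag{3}$$

$$1-C_N(t,s)\asymp s^{-1/2}\,(1-s/t)^2. \tag{4}$$

*(ii) For all $1\le s\le t<\infty$,*

$$1-C_N(t,s)\le K\big(s^{-1/2}+\varepsilon_++N^{-\delta/2}\big). \tag{5}$$

The coefficients may depend on $N$, so both critical windows of [1] are covered. Part (ii) has no upper limit on the times.

**Theorem 2.** *Fix coefficients satisfying (1) with $\varepsilon\le0$. At fixed times, $\mathcal E_N,C_N,\mu_N$ converge in probability to deterministic limits $\mathcal E,C,\mu$. For all $t\ge1$,*

$$c\,t^{-3/2}e^{-K\varepsilon^2t}\le\mathcal E(t)\le K\,t^{-3/2}e^{-c\varepsilon^2t}. \tag{6}$$

*Define the response function by*

$$\partial_tR(t,s)=-\mu(t)R(t,s)+\int_s^tf'(C(t,u))R(t,u)R(u,s)\,du,\qquad R(s,s)=1. \tag{7}$$

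*If $\varepsilon=0$, then $C$ satisfies (4) for all $1\le s\le t$. Moreover, for $t\ge K$ and $t/2\le s\le t$,*

$$R(t,s)\asymp(1+t-s)^{-3/2},\qquad 2-\mu(t)\asymp 1/t. \tag{8}$$

## 2 Gradient descent as a flow on trees

### 2.1 General formalism

Write $\ell^2=f'(1)=1+\varepsilon\in[2b,d]$ and $F(r)=1-f(1-r)$. With $q=1-r$ we have

$$1-q^j=jr-r^2\sum_{i=1}^{j-1}(1+q+\dots+q^{i-1}).$$

This gives the first line of

$$\begin{aligned}&br^2\le \ell^2r-F(r)\le d^2r^2/2&&(0\le r\le2),\\ &F(r)\ge br,\quad \ell^2-f'(1-r)\ge2br,\quad f''(1-r)\le d^2&&(0\le r\le1),\end{aligned} \tag{9}$$

and the second line is immediate from (1).

Let $\mathcal T$ be the smallest set that contains a symbol $\circ$ and contains the ordered list $[\tau_1,\dots,\tau_j]$ whenever $0\le j\le d$ and $\tau_1,\dots,\tau_j\in\mathcal T$. Its elements are finite rooted trees. The symbol $\circ$ has height $0$. The height of a list is one plus the largest height of its entries, and the empty list has height $1$.

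Let $\mathcal X$ be the real Hilbert space with orthonormal basis $(e_\tau)_{\tau\in\mathcal T}$. Let $P_k$ project onto trees of height at most $k$, and put $Q_k=1-P_k$ and $P_{-1}=0$. The rule $[e_{\tau_1}\otimes\dots\otimes e_{\tau_j}]=e_{[\tau_1,\dots,\tau_j]}$ defines an isometry $S\mapsto[S]$ from $\bigoplus_{j\le d}\mathcal X^{\otimes j}$ onto $e_\circ^\perp$.

For a vector $x$ in any Hilbert space put $\phi(x)=\bigoplus_j\sqrt{a_j}\,x^{\otimes j}$. For $x\in\mathcal X$ put $\Phi(x)=[\phi(x)]$. This polynomial map has bounded derivatives on bounded sets, and

$$\langle\Phi(x),\Phi(y)\rangle=f(\langle x,y\rangle),\qquad P_0\Phi(x)=0,\qquad P_{k+1}\Phi(x)=\Phi(P_kx)\quad(k\ge0). \tag{10}$$

Differentiation gives

$$\begin{gathered}D\Phi(x)^*\Phi(y)=f'(\langle x,y\rangle)\,y,\qquad P_{k+1}D\Phi(x)=D\Phi(P_kx)P_k\quad(k\ge-1),\\ D\Phi(x)^*D\Phi(x)\,y=f'(|x|^2)\,y+f''(|x|^2)\langle x,y\rangle x .\end{gathered} \tag{11}$$

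The deterministic counterpart of $H$ is $h(x)=\langle x,\Phi(x)\rangle$. On the unit sphere

$$\mathcal E(x):=1-h(x)=\tfrac12|x-\Phi(x)|^2,$$

so maximizing $h$ is a least-squares problem. Define

$$\mu(x)=\langle x,\nabla h(x)\rangle,\qquad g(x)=\nabla h(x)-\mu(x)x=\Phi(x)+D\Phi(x)^*x-\mu(x)x,$$

and let $x_t$ solve

$$\dot x_t=g(x_t),\qquad x_0=e_\circ. \tag{12}$$

The solution stays on the unit sphere and exists for all $t\ge0$. We write $\mathcal E(t),\mu(t),g(t)$ for values along it, and $C(t,s)=\langle x_t,x_s\rangle$. These will turn out to be the limits in Theorem 2. Note that $\mathcal E(0)=1$ and $\dot{\mathcal E}=-|g|^2$.

Fix a unit vector $x$ and abbreviate $\Phi=\Phi(x)$, $D=D\Phi(x)$, and so on. Introduce

$$w=\Phi-hx,\qquad w'=x-h\Phi,\qquad \omega=w'+Dw,\qquad \Lambda=\mathcal E+|\omega|.$$

Then $w\perp x$, $w'\perp\Phi$, and $|w|^2=|w'|^2=1-h^2\le2\mathcal E$.

**Lemma 3.** *With $\beta=\mu-(1+\ell^2)h$ we have*

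$$\langle\omega,\Phi\rangle=0,\qquad D^*\omega=g+\varepsilon w+\beta x,\qquad |\omega|^2=\varepsilon|w|^2+2\langle g,w\rangle, \tag{13}$$

$$|\beta|\le K|\omega|,\qquad |2\ell-\mu+(\ell-1)^2|\le K\Lambda, \tag{14}$$

$$\langle\nabla^2h(x)y,y\rangle-\mu|y|^2\le K\Lambda|y|^2\qquad\text{for all }y\perp x. \tag{15}$$

*Proof.* By (11), $D^*\Phi=\ell^2x$ and $D^*Dw=\ell^2w$. By the definition of $g$, $D^*x=g-w+(\mu-h)x$. Hence $D^*w'=g-w+\beta x$, and (13) follows by expanding. It implies $\beta=\langle\omega,Dx\rangle$. Together with $2\ell-\mu+(\ell-1)^2=(1+\ell^2)\mathcal E-\beta$, this gives (14).

For $y\perp x$ we have $|Dy|=\ell|y|$ and

$$\langle\nabla^2h\,y,y\rangle=2\langle y,Dy\rangle+\langle x,D^2\Phi(x)(y,y)\rangle .$$

The function $x'\mapsto\langle\Phi(x'),D^2\Phi(x)(y,y)\rangle=f''(\langle x,x'\rangle)\langle x',y\rangle^2$ vanishes to second order at $x'=x$. So $D^2\Phi(x)(y,y)$ is orthogonal to $\Phi$ and to $Dw$. Since

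$$x=h\Phi-Dw+\omega, \tag{16}$$

the left side of (15) is at most $(2\ell-\mu+K|\omega|)|y|^2$. Now use (14). ∎

### 2.2 Relation to the landscape in $N$ dimensions

The next statement holds on either side of the transition. Put $\delta_0=1/(32d+32)$.

**Proposition 4.** *With probability tending to one, uniformly over (1), there is a linear isometry $\iota:\mathbb R^N\to\mathcal X$ with $\iota\mathbf x_0=e_\circ$ such that the following hold for all $t\le N^{\delta_0}$.*

*(a) $|\iota\nabla H(\mathbf x_t)-\nabla h(\iota\mathbf x_t)|+|H(\mathbf x_t)-h(\iota\mathbf x_t)|\le KN^{-1/3}$.*

*(b) $H(\mathbf x_*)\le1+KN^{-1/3}$, and every unit vector $\mathbf y$ with $H(\mathbf y)\ge H(\mathbf x_t)$ satisfies*

$$|\mathbf y-\mathbf x_t|^2\le K\big(\mathcal E(\iota\mathbf x_t)+N^{-1/3}\big)^{1/3}+K\varepsilon_+ .$$

*Proof.* Write

$$H(\mathbf x)=\sum_j\sqrt{\frac{a_j}{(j+1)N}}\,\langle J_{j+1},\mathbf x^{\otimes(j+1)}\rangle ,$$

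where the $J_p$ are independent standard Gaussian vectors in the spaces $\mathrm{Sym}^p(\mathbb R^N)$ of symmetric tensors. Then $\nabla H(\mathbf x)=\mathsf T\phi(\mathbf x)$, where the linear map $\mathsf T$ is defined by

$$\mathbf y\cdot\mathsf TS=\sqrt{(j+1)/N}\,\langle J_{j+1},\mathbf y\otimes S\rangle,\qquad S\in\mathrm{Sym}^j(\mathbb R^N).$$

By the usual net argument, with probability tending to one each $J_p$ has norm at most $K\sqrt N$ as a multilinear form. Call this event $\Omega$. We never condition on it.

*Step 1: exploring the disorder.* Let $n=\lfloor N^{1/(8d+8)}\rfloor$. We choose orthonormal vectors $\mathbf q_1=\mathbf x_0,\mathbf q_2,\dots,\mathbf q_n$ successively. For $0\le k\le n$ put

$$U_k=\mathrm{span}(\mathbf q_1,\dots,\mathbf q_k),\qquad \mathcal F_k=\bigoplus_{j\le d}\mathrm{Sym}^j(U_k),\qquad W_k=\mathbb R\mathbf x_0+\mathsf T\mathcal F_k,$$

and put $\mathcal F_{-1}=0$, $W_{-1}=\mathbb R\mathbf x_0$. At stage $k$ we reveal $\mathsf T$ on $\mathcal F_k$. We then choose $\mathbf q_{k+1}\in W_k\ominus U_k$ as a function of what has been revealed. In particular $U_k\subset W_{k-1}$.

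By stage $k$ we have revealed exactly the coefficients of the monomials of $H$ with at most one factor orthogonal to $U_k$. Each stage reveals the projection of $(J_p)$ on a subspace determined by the earlier stages. By induction, the unrevealed part remains a standard Gaussian vector in the orthogonal complement.

Write $U=U_n$ and $W=W_n$. Note that $\dim\mathcal F_n\le KN^{1/8}$.

*Step 2: following the trajectory.* The right side of (2) is a polynomial vector field whose multilinear coefficients have bounded norms on $\Omega$. By Cauchy's method of majorants, the solution from any point of norm at most $2$ then has Taylor coefficients $|\mathbf c_i|\le K^{i+1}$.

Integrate (2) with a small constant time step, using Taylor polynomials of order $m=\lceil N^{2\delta_0}\rceil$. On $\Omega$, Gronwall's inequality bounds the total error up to time $N^{\delta_0}$ by $Ke^{KN^{\delta_0}}2^{-m}\le1/N$.

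If $\mathbf c_0,\dots,\mathbf c_i\in U_k$, then (2) shows that $\mathbf c_{i+1}$ lies in $W_k$ and is known at stage $k$. We may therefore choose $\mathbf q_{k+1}$ so that $\mathbf c_{i+1}\in U_{k+1}$. The scheme uses at most $KN^{3\delta_0}\le n$ vectors, and any remaining choices are made by a fixed rule. Thus, on $\Omega$,

$$\mathrm{dist}(\mathbf x_t,U)\le1/N\qquad(t\le N^{\delta_0}). \tag{17}$$

*Step 3: splitting $H$.* Define a linear map $\mathsf A$ on $\mathcal F_n$ by $\mathsf AS=(1-P_{U_k})\mathsf TS$ for $S\in\mathcal F_k\ominus\mathcal F_{k-1}$. For such $S$ of degree $j$ and $\mathbf y\perp U_k$, the symmetrization of $\mathbf y\otimes S$ has squared norm $|\mathbf y|^2|S|^2/(j+1)$. It is orthogonal to everything revealed before stage $k$. So, given the past, $\mathsf A$ maps the normalized monomials spanning $\mathcal F_k\ominus\mathcal F_{k-1}$ to independent centred Gaussian vectors with covariance $(1-P_{U_k})/N$.

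Apply the Gram–Schmidt procedure to $\mathbf x_0$ followed by these vectors, in order of appearance. This gives an isometry $\mathsf O:\mathcal F_n\to\mathbf x_0^\perp$ with $W_k=\mathbb R\mathbf x_0\oplus\mathsf O\mathcal F_k$ for every $k$. The mean square change of each vector is at most $K\dim\mathcal F_n/N$. Hence $\mathbb E\|\mathsf A-\mathsf O\|^2\le KN^{-3/4}$.

Now expand $H(\mathbf y)$ in an orthonormal basis beginning with $\mathbf q_1,\dots,\mathbf q_n$. Let $H_2$ collect the monomials of degree at least two in $y_{n+1},\dots,y_N$. Among the others, let $H_1$ collect those in which the variable of highest index is repeated.

Every remaining monomial is $y_i$ times a monomial whose highest index $k$ satisfies $k\le n$ and $k<i$, with $k=0$ for the constant monomial. For a given $k$ these terms sum to $\mathbf y\cdot\mathsf AS_k$, where $S_k$ is the component of $\phi(P_U\mathbf y)$ in $\mathcal F_k\ominus\mathcal F_{k-1}$. Therefore

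$$H(\mathbf y)=\mathbf y\cdot\mathsf A\phi(P_U\mathbf y)+H_1(\mathbf y)+H_2(\mathbf y).$$

A coefficient of $H_1$ with highest variable $y_k$ is first revealed at stage $k$, so its second moment is at most $K/N$. There are at most $KN^{1/8}$ such coefficients. By Markov's inequality, with probability tending to one,

$$H(\mathbf y)=\hat H(\mathbf y)+H_2(\mathbf y)+O(N^{-1/3}),\qquad \hat H(\mathbf y)=\mathbf y\cdot\mathsf O\phi(P_U\mathbf y), \tag{18}$$

uniformly on $|\mathbf y|\le2$, for both values and gradients.

*Step 4: the isometry.* Set $\iota\mathbf x_0=e_\circ$. Suppose $\iota$ is an isometry on $W_{k-1}\supset U_k$. Extend it to $W_k$ by

$$\iota\,\mathsf OS=[\iota^{\otimes}S],\qquad S\in\mathcal F_k,$$

where $\iota^\otimes$ applies $\iota$ to every tensor factor. This agrees with the previous stage and is again an isometry. Finally extend $\iota$ isometrically from $W$ to $\mathbb R^N$ in any way.

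Any $\mathbf u\in U$ has the form $\lambda\mathbf x_0+\mathsf OS$ with $S\in\mathcal F_n$. We have $\iota\mathsf O\phi(\mathbf u)=\Phi(\iota\mathbf u)$, so $\hat H(\mathbf u)=h(\iota\mathbf u)$. Also

$$\nabla\hat H(\mathbf u)=\mathsf O\phi(\mathbf u)+D\phi(\mathbf u)^*S .$$

The last term is a contraction of $S$ with copies of $\mathbf u$. Its image under $\iota$ is the same contraction of $\iota^\otimes S$ with copies of $\iota\mathbf u$, which is $D\Phi(\iota\mathbf u)^*\iota\mathbf u$. Thus $\iota\nabla\hat H(\mathbf u)=\nabla h(\iota\mathbf u)$. Since $H_2$ and $\nabla H_2$ vanish on $U$, part (a) follows from (17) and (18).

*Step 5: the rest of the sphere.* Write a unit vector as $\mathbf y=\mathbf v+\mathbf z$ with $\mathbf v\in W$ and $\mathbf z\perp W$, and put $\mathbf u=P_U\mathbf v$. Given all revealed data, $H_2$ is a centred Gaussian field with covariance

$$N^{-1}\big[\xi(\mathbf y\cdot\mathbf y')-\xi(\mathbf u\cdot\mathbf u')-f(\mathbf u\cdot\mathbf u')(\mathbf y\cdot\mathbf y'-\mathbf u\cdot\mathbf u')\big].$$

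Since $|\xi'|\le1$ on $[-1,1]$, its increments at fixed $\mathbf v$ have variance at most $(1-f(|\mathbf u|^2))|\mathbf z-\mathbf z'|^2/N$. The Sudakov–Fernique inequality and Gaussian concentration give

$$\max_{\mathbf z}H_2(\mathbf v+\mathbf z)\le\sqrt{1-|\mathbf v|^2}\,\sqrt{1-f(|\mathbf u|^2)}+N^{-1/3},$$

except with probability $e^{-N^{1/3}/2}$.

Take a union bound over an $N^{-1}$-net of the unit ball of $W$, which has at most $\exp(KN^{1/8}\log N)$ points. Then use (18) and the Lipschitz continuity of $H$ on $\Omega$. For all unit $\mathbf y$ we obtain

$$H(\mathbf y)\le\mathbf y\cdot\mathbf Z+KN^{-1/3},\qquad \mathbf Z=\mathsf O\phi(\mathbf u)+\sqrt{1-f(|\mathbf u|^2)}\;\mathbf z/|\mathbf z| .$$

If $\mathbf z=0$, use any unit vector of $W^\perp$ in place of $\mathbf z/|\mathbf z|$. As $|\mathbf Z|=1$, this proves the first claim in (b).

Suppose $H(\mathbf y)\ge H(\mathbf x_t)$. Choose a unit $\mathbf u'\in U$ within $2/N$ of $\mathbf x_t$, and put $r=1-\mathbf y\cdot\mathbf u'$. Then

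$$|\mathbf y-\mathbf u'|^2=2r,\qquad |\mathbf Z-\mathsf O\phi(\mathbf u')|^2=2F(r).$$

Both $|\mathbf y-\mathbf Z|^2$ and $|\mathbf u'-\mathsf O\phi(\mathbf u')|^2$ are at most $2\mathcal E(\iota\mathbf x_t)+KN^{-1/3}$. The triangle inequality yields

$$\sqrt r-\sqrt{F(r)}\le K\big(\mathcal E(\iota\mathbf x_t)+N^{-1/3}\big)^{1/2}.$$

If $r\ge2\varepsilon_+/b$, the left side is at least $br^{3/2}/4$ by (9). This proves (b). ∎

## 3 Relaxation of the energy close to the transition point

### 3.1 A gradient inequality and the upper bound

**Proposition 5.** *Every unit $x\in\mathcal X$ with $K\varepsilon_+^3\le\mathcal E(x)\le1$ satisfies*

$$|g(x)|^2\ge c\big(\mathcal E(x)^{5/3}+\varepsilon_-^2\,\mathcal E(x)\big). \tag{19}$$

The idea is to measure how much of the plane spanned by $x$ and $\Phi(x)$ lies above height $k$. This quantity must decrease to zero as $k$ grows. If the gradient were too small, the nonlinearity of $f$ would prevent it from doing so.

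*Proof.* Here $h\ge0$, so $\mathcal E\le|w|^2\le2\mathcal E$. We may assume $w\ne0$, and we write $|w|^2=\nu^3$ with $0<\nu\le1$. If $\varepsilon<0$, the last identity in (13) gives $|g|\ge|\varepsilon||w|/2$. It therefore suffices to show that, for a small constant $\eta$, the inequalities

$$|\varepsilon|\le\eta^2\nu,\qquad |g|\le\eta^2\nu^{5/2}$$

cannot both hold. Suppose they do. The constants below do not depend on $\eta$. By Lemma 3,

$$|\omega|+|\beta|\le K\eta\nu^2,\qquad |D^*\omega-\beta x|\le2\eta^2\nu^{5/2}. \tag{20}$$

For $k\ge-1$ put

$$r_k=|Q_kx|^2,\qquad z_k=|Q_kw|^2,\qquad u_k=\langle Q_kx,w\rangle,\qquad I_k=z_k+\nu^3r_k .$$

The sequence $I_k$ is nonincreasing, starts from $2\nu^3$ and tends to $0$. The pairs $(x,w/|w|)$ and $(\Phi,w'/|w|)$ are orthonormal bases of the same plane. Hence also

$$I_k=|Q_kw'|^2+\nu^3|Q_k\Phi|^2. \tag{21}$$

*Step 1: a recursion.* Let $k\ge0$. By (10) and (11),

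$$|Q_{k+1}\Phi|^2=F(r_k),\qquad |Q_{k+1}Dw|^2=\ell^2\nu^3-f'(1-r_k)(\nu^3-z_k)-f''(1-r_k)u_k^2 .$$

Moreover $Q_{k+1}Dw=DQ_kw+(D-D\Phi(P_kx))P_kw$, where the last term has norm at most $K\sqrt{r_k}\,\nu^{3/2}$. Using (20) and $u_k^2\le r_kz_k$, we get

$$|\langle\omega,Q_{k+1}Dw\rangle|\le2\eta^2\nu^4+K\eta\nu^{7/2}\sqrt{r_k}.$$

Insert $w'=\omega-Dw$ in (21), drop the term $|Q_{k+1}\omega|^2$, and apply (9). The result is

$$I_{k+1}\ge\ell^2I_k+r_k\big[2b\nu^3-(2b+d^2)I_k\big]-4\eta^2\nu^4-K\eta\nu^{7/2}\sqrt{r_k}.$$

Let $m\ge0$ be the first index with $I_m\le b\nu^3/(2b+d^2)$. For $k\ge m$ the bracket is at least $b\nu^3$. The arithmetic–geometric mean inequality then gives

$$0\ge I_{k+1}-I_k\ge\tfrac b2\nu^3r_k-K\eta^2\nu^4 .$$

Consequently, for $k\ge m$,

$$r_k\le K\eta^2\nu,\qquad |u_k|\le K\eta\nu^2,\qquad I_k-I_{k+1}\le K\eta^2\nu^4. \tag{22}$$

*Step 2: $z_k$ stays large for many steps.* By (11), $P_mDQ_{m-1}=0$. Hence

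$$\langle Q_mDw,DQ_{m-1}w\rangle=\langle Dw,DQ_{m-1}w\rangle=\ell^2z_{m-1},$$

so that $|Q_mDw|^2\ge cz_{m-1}$. Also $|Q_m\Phi|^2\ge br_{m-1}$. By (21) and the minimality of $m$, for small $\eta$,

$$I_m\ge cI_{m-1}-|\omega|^2\ge c\nu^3 .$$

Put $n=\lceil1/\nu\rceil$. For small $\eta$, (22) now gives

$$z_k\ge c\nu^3\qquad(m\le k\le m+n). \tag{23}$$

*Step 3: the contradiction.* Suppose first that $h\le1/2$, so that $\nu^3\ge3/4$. From $w=\Phi-hx$ we get $z_{m+1}\le Kr_m\le K\eta^2$. This contradicts (23).

Now let $h>1/2$. For $k\ge m$ we compute $\langle Q_{k+1}\Phi,w'\rangle$ in two ways. From $\Phi=hx+w$ and $w'=\nu^3x-hw$, it equals

$$h\nu^3r_{k+1}+(2\nu^3-1)u_{k+1}-hz_{k+1}=-u_{k+1}-hz_{k+1}+O(\eta\nu^3).$$

On the other hand $w'=\omega-Dw$. By (11), (20) and (22),

$$\langle Q_{k+1}\Phi,Dw\rangle=f'(1-r_k)u_k=u_k+O(\eta\nu^3),$$

$$\langle Q_{k+1}\Phi,\omega\rangle=\langle\Phi(x)-\Phi(P_kx),\omega\rangle=\langle Q_kx,D^*\omega\rangle+O(|\omega|r_k)=O(\eta\nu^3).$$

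Thus $u_k-u_{k+1}=hz_{k+1}+O(\eta\nu^3)\ge c\nu^3$ for $m\le k<m+n$. Summing gives $u_m-u_{m+n}\ge c\nu^2$, which contradicts (22) for small $\eta$. ∎

Since $\dot{\mathcal E}=-|g|^2$, we can integrate (19), using its first term on $[0,t/2]$ and its second on $[t/2,t]$. This gives

$$\mathcal E(t)\le K(1+t)^{-3/2}e^{-c\varepsilon_-^2t}\qquad\text{for }0\le t\le t_+:=\varepsilon_+^{-2}. \tag{24}$$

The restriction $\mathcal E\ge K\varepsilon_+^3$ is harmless, because $\varepsilon_+\le K(1+t)^{-1/2}$ in this range.

We record one consequence. By (13), $|\omega|\le K(\varepsilon_+\mathcal E)^{1/2}+K\mathcal E^{1/4}|g|^{1/2}$. By Hölder's inequality,

$$\int_s^t\mathcal E^{1/4}|g|^{1/2}\,du\le(t-s)^{3/4}\mathcal E(s)^{1/2}.$$

So (24) gives $\int_s^t\Lambda\le K$ whenever $1+t\le2(1+s)$ and $t\le t_+$. Summing over dyadic intervals,

$$\int_s^t\Lambda(u)\,du\le K+K\ln\frac{1+t}{1+s}\qquad(0\le s\le t\le t_+). \tag{25}$$

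### 3.2 The semicircle law, branching processes and the lower bound

We show that low energy requires tall trees, and that the flow reaches tall trees only diffusively.

**Proposition 6.** *For $0\le t\le t_+$ we have $\mathcal E(t)\ge c(1+t)^{-3/2}e^{-K\varepsilon_-^2t}$.*

*Proof. Step 1: the response function.* The coordinates of $\nabla h$ have nonnegative coefficients. Euler's scheme with a small step therefore shows that $x_t$ has nonnegative coordinates, so $0\le C\le1$.

As in [21], equation (7) is solved by $R(t,s)=e^{-\int_s^t\mu}G(t,s)$, where

$$G(t,s)=\sum_{n\ge0}\ \sum_{\mathcal P}\ \int_{s<t_1<\dots<t_{2n}<t}\ \prod_{\{i,j\}\in\mathcal P}f'(C(t_i,t_j))\,dt_1\cdots dt_{2n} \tag{26}$$

and $\mathcal P$ runs over the non-crossing pairings of $\{1,\dots,2n\}$. One checks this by splitting according to the partner of the last point.

Replacing $f'$ by $\ell^2$ gives $0<G(t,s)\le G_0(t-s)$. Here $G_0$ is the moment generating function of the semicircle law on $[-2\ell,2\ell]$, so

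$$G_0(\tau)\asymp e^{2\ell\tau}(1+\tau)^{-3/2}.$$

Put $\Gamma(\tau)=\ell e^{-2\ell\tau}G_0(\tau)$. The Stieltjes transform of the semicircle law gives $\int_0^\infty e^{-2\ell(\cosh\alpha-1)\tau}\Gamma(\tau)\,d\tau=e^{-\alpha}$ for $\alpha\ge0$. Hence, for $\alpha$ in any fixed bounded range, the convolution powers satisfy

$$\int_0^t\Gamma^{*k}(\tau)\,d\tau\le e^{K\alpha^2t-\alpha k}. \tag{27}$$

Next we claim that

$$x_t=R(t,0)e_\circ+\int_0^tR(t,s)\Phi(x_s)\,ds. \tag{28}$$

Indeed, by (7), (11) and (12), the difference $\Delta_t$ of the two sides satisfies

$$\dot\Delta_t=\big(D\Phi(x_t)^*-\mu(t)\big)\Delta_t+\int_0^tf'(C(t,u))R(t,u)\Delta_u\,du,\qquad\Delta_0=0,$$

and so vanishes. Substituting (28) in $\partial_tC(t,s)=\langle g(t),x_s\rangle$ gives the zero-temperature equations of [8, 9].

Put $\rho_k(t)=|Q_kx_t|$. We have $|Q_{k+1}\Phi(x_s)|\le\ell\rho_k(s)$, so (28) yields

$$\rho_{k+1}(t)\le\int_0^te^{\int_s^t(2\ell-\mu)}\,\Gamma(t-s)\,\rho_k(s)\,ds .$$

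Iterate this $k$ times. The exponential factors telescope, and (14) and (25) bound their product. For some constant $\theta$ we get

$$\rho_{2k}(t)\le K\int_0^t\Big(\frac{1+t}{1+s}\Big)^{\theta}\Gamma^{*k}(t-s)\,\rho_k(s)\,ds\qquad(t\le t_+). \tag{29}$$

*Step 2: comparison with a branching process.* Let $\varphi(\rho)=\sqrt{F(\rho^2)}$ on $[0,1]$, and define $\pi_0=1$, $\pi_{k+1}=\varphi(\pi_k)$. Then $\pi_k^2$ is the probability that a Galton–Watson process with generating function $f$ survives $k$ generations.

By (9), $1/F(r)-1/(\ell^2r)\asymp1$. Thus $\pi_k^{-2}\asymp\sum_{j=0}^k\ell^{-2j}$, which is a form of Kolmogorov's estimate. In particular, for $k\ge1$ and some constant $K_0$,

$$c\,k^{-1/2}e^{-K_0\varepsilon_-k}\le\pi_k\le K\,k^{-1/2}e^{\varepsilon_+k}. \tag{30}$$

Concavity gives $F(r)\ge rF'(r)$, so $\varphi$ is $\ell$-Lipschitz. Since $|x_t-\Phi(x_t)|=\sqrt{2\mathcal E(t)}$, both $|\rho_0-1|$ and $|\rho_{k+1}-\varphi(\rho_k)|$ are at most $\sqrt{2\mathcal E(t)}$. Therefore

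$$|\rho_k(t)-\pi_k|\le(k+1)\,e^{\varepsilon_+k}\sqrt{2\mathcal E(t)}. \tag{31}$$

Apply this at the index $\min(k,\lfloor\sqrt{1+t}\rfloor)$. By (24), (30) and the monotonicity of $\rho_k$ in $k$,

$$\rho_k(t)\le K\big(k^{-1/2}+(1+t)^{-1/4}\big)\qquad(t\le t_+). \tag{32}$$

*Step 3: the height grows diffusively.* We claim that, for some constant $A$,

$$\rho_k(t)\le A\,k^{-1/2}\Big(\frac{1+t}{k^2}\Big)^{\theta}\qquad(t\le t_+,\ k=1,2,4,\dots). \tag{33}$$

This is clear for $k=1$. If it holds for $k$, then (27) and (29) give

$$\rho_{2k}(t)\le KA\,k^{-1/2}\Big(\frac{1+t}{k^2}\Big)^{\theta}e^{K\alpha^2t-\alpha k}. \tag{34}$$

Take $\alpha=(1+t)^{-1/2}$. Then (34) implies (33) for $2k$ whenever $k\ge L\sqrt{1+t}$, where $L$ is a large constant independent of $A$. For $k<L\sqrt{1+t}$, the bound for $2k$ follows from (32) if $A$ is large in terms of $L$. This proves (33), and with it (34).

*Step 4: conclusion.* Now take $\alpha=(1+t)^{-1/2}+8K_0\varepsilon_-$. Let $k$ be a power of two between $M\alpha(1+t)$ and $2M\alpha(1+t)$, where $M$ is a large constant. By (34) and (30),

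$$\rho_{2k}(t)\le Kk^{-1/2}e^{-\alpha k/2},\qquad \pi_{2k}\ge ck^{-1/2}e^{-\alpha k/4}.$$

As $\alpha k\ge M$, we can fix $M$ so that $\rho_{2k}(t)\le\pi_{2k}/2$. Since $\varepsilon_+k\le K$, inequality (31) then gives $\mathcal E(t)\ge ck^{-3}e^{-\alpha k/2}$.

Finally put $X=\alpha^2(1+t)$, so that $1\le X\le K(1+\varepsilon_-^2t)$. We have $k^2\le4M^2X(1+t)$ and $\alpha k\le2MX$. The proposition follows. ∎

At $\varepsilon=0$, Proposition 6 also shows that the exponent $5/3$ in (19) cannot be lowered.

## 4 Correlation and response close to the transition point

### 4.1 The limiting dynamics

**The speed.** Since $g\perp x$, inequality (15) gives $\frac{d}{dt}|g|^2\le K\Lambda|g|^2$. By (25),

$$|g(t)|\le K(t/s)^K|g(s)|\qquad(1/2\le s\le t\le t_+).$$

By (24) and Proposition 6, there is a constant $L$ such that $\mathcal E(Lt)\le\mathcal E(t)/2$ whenever $1\le t\le c_1\varepsilon^{-2}$, where $c_1=1/L$. For such $t$,

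$$t|g(t)|^2\le K\int_{t/2}^t|g|^2\le K\mathcal E(t/2),\qquad \tfrac12\mathcal E(t)\le\int_t^{Lt}|g|^2\le Kt|g(t)|^2 .$$

Together with (13), this proves

$$\mathcal E(t)\asymp t^{-3/2},\qquad|g(t)|\asymp t^{-5/4},\qquad\Lambda(t)\le K/t\qquad(1\le t\le c_1\varepsilon^{-2}). \tag{35}$$

**The correlation.** Let $1\le s\le t\le c_1\varepsilon^{-2}$, and put $y=x_t-x_s$ and $q=C(t,s)$. Integrating the speed gives $|y|\le Ks^{-1/4}(1-s/t)$.

For the reverse bound we show that the energy cannot fall without a corresponding displacement. Evaluate $h,g,w,\omega,\Lambda$ at $x_s$ and write

$$h(x_t)=\langle x_s,\Phi(x_t)\rangle+\langle y,\Phi(x_s)\rangle+\langle y,\Phi(x_t)-\Phi(x_s)\rangle .$$

By (16), Lemma 3 and $\langle x_s,y\rangle=-|y|^2/2$, the first term equals

$$hf(q)-f'(q)\langle w,y\rangle+\langle g+\varepsilon w,y\rangle+O(|\omega||y|^2).$$

The second equals $\langle w,y\rangle-h(1-q)$. The third is at most

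$$\tfrac12|y|^2+\tfrac12|\Phi(x_t)-\Phi(x_s)|^2=2-q-f(q).$$

Adding the three terms,

$$\begin{aligned}\mathcal E(s)-\mathcal E(t)&\le\langle g,y\rangle+(\ell^2-f'(q))\langle w,y\rangle+\mathcal E(s)(2-q-f(q))+K|\omega||y|^2\\&\le|g||y|+K|w||y|^3+K\Lambda|y|^2\le Ks^{-5/4}|y| .\end{aligned}$$

The left side is $\int_s^t|g|^2\ge cs^{-3/2}(1-s/t)$. Hence

$$|x_t-x_s|\asymp s^{-1/4}(1-s/t)\qquad(1\le s\le t\le c_1\varepsilon^{-2}). \tag{36}$$

**The response.** Let $\varepsilon=0$, let $t$ be large, and let $t/2\le s\le t$ and $\tau=t-s$. By (14) and (35), $|2-\mu(u)|\le K/u$. So $R(t,s)\asymp e^{-2\tau}G(t,s)$, and the first claim in (8) reduces to $G(t,s)\ge cG_0(\tau)$.

By (36), each factor in (26) is at least $\exp(-Ks^{-5/2}(t_i-t_j)^2)$. Regard the series for $G_0(\tau)$, divided by its sum, as a probability measure on paired configurations. A marked pair of length $v$ splits a configuration into an inner one and an outer one. Thus the mean of $\sum_{\{i,j\}\in\mathcal P}(t_i-t_j)^2$ is

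$$\frac1{G_0(\tau)}\int_0^\tau v^2(\tau-v)\,G_0(v)\,G_0(\tau-v)\,dv\le K(1+\tau)^{5/2}.$$

Since $\tau\le s$, Jensen's inequality gives $G(t,s)\ge cG_0(\tau)$.

It remains to bound $2-\mu$ from below. By (28), with $C=C(t,s)$,

$$2-\mu(t)\ge2h(x_t)-\mu(t)=\int_0^tR(t,s)\big[f(C)-Cf'(C)\big]ds .$$

At $\varepsilon=0$ the bracket equals $\sum_{j\ge2}(j-1)a_j(1-C^j)$, which is at least $b(1-C)\ge0$. The range $t/2\le s\le3t/4$ alone contributes at least $c\,t\cdot t^{-3/2}\cdot t^{-1/2}=c/t$. This proves (8).

### 4.2 Large but finite $N$

Work on the event of Proposition 4 and put $y_t=\iota\mathbf x_t-x_t$. By part (a), the unit vector $\iota\mathbf x_t$ solves (12) with an error $O(N^{-1/3})$ in the velocity. The component of $y_t$ along $x_t$ is $-|y_t|^2/2$. Taylor's formula and (15) therefore give

$$\tfrac12\tfrac d{dt}|y_t|^2\le K\Lambda(t)|y_t|^2+K|y_t|^3+KN^{-1/3}|y_t| .$$

As long as $|y_t|\le1/(1+t)$ and $t\le\min(N^{\delta_0},t_+)$, Gronwall's inequality and (25) yield $|y_t|\le KN^{-1/3}(1+t)^K$. Errors thus grow only polynomially in time. Choosing $\delta\le\delta_0$ small, we conclude by continuity that

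$$|\iota\mathbf x_t-x_t|+|\iota\dot{\mathbf x}_t-\dot x_t|+|H(\mathbf x_t)-h(x_t)|+|\mu_N(t)-\mu(t)|\le N^{-1/4} \tag{37}$$

for large $N$ and all $t\le\min(N^\delta,t_+)$. In the same range, Proposition 4(b) and (24) give

$$|\mathbf y-\mathbf x_t|^2\le K(1+t)^{-1/2}\quad\text{for all unit }\mathbf y\text{ with }H(\mathbf y)\ge H(\mathbf x_t). \tag{38}$$

For $t$ and $t'$ in this range we also have $H(\mathbf x_{t'})\le H(\mathbf x_*)\le1+KN^{-1/3}$. Hence

$$\mathcal E(t)-\mathcal E(t')-KN^{-1/4}\le\mathcal E_N(t)\le\mathcal E(t)+KN^{-1/4}. \tag{39}$$

*Proof of Theorem 1.* For $t\le N^\delta$ the error $N^{-1/4}$ is negligible compared with $t^{-3/2}$. The estimate of the speed follows from (35) and (37).

Integrating the velocities in (37) shows that $|\mathbf x_t-\mathbf x_s|$ and $|x_t-x_s|$ differ by at most $(t-s)N^{-1/4}$. By (36) the latter distance is at least $c(t-s)t^{-5/4}$, so (4) follows.

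Next take $t'=Lt$ with $L$ a large constant, and choose $c_0\le c_1/L$. Then (35) and (39) give $\mathcal E_N(t)\asymp t^{-3/2}$. The upper bound on $|\mathbf x_t-\mathbf x_*|$ is (38). The lower bound follows from

$$|\mathbf x_t-\mathbf x_*|\ge|\mathbf x_t-\mathbf x_{Lt}|-|\mathbf x_{Lt}-\mathbf x_*|\ge ct^{-1/4}-K(Lt)^{-1/4}.$$

This proves (i).

For (ii), apply (38) at the time $\min(s,N^\delta,t_+)$. Since $H$ increases along (2), both $\mathbf x_s$ and $\mathbf x_t$ lie in the resulting cap. This gives (5). ∎

*Proof of Theorem 2.* Here $t_+=\infty$. Convergence of $C_N$ and $\mu_N$ follows from (37). Convergence of $\mathcal E_N$ follows from (39), letting first $N\to\infty$ and then $t'\to\infty$. The bounds (6) are (24) and Proposition 6. The remaining claims were proved in Sec. 4.1. ∎

## 5 Discussion and Conclusions

The critical $p$-spin model and the $p=2$ model in zero field have the same mean number of stationary points, yet their gradient flows relax differently. The tree picture shows why. For $p=2$ the branching process with generating function $f$ never dies out. For every critical mixture satisfying (1) it survives $k$ generations with probability of order $1/k$. The flow reaches height of order $\sqrt t$ by time $t$, and so misses a fraction of order $t^{-1/2}$ of the ground state. The cubic relation between this fraction and the energy gives the exponent $3/2$.

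What remains of the conjecture of [1] is the dependence on $s/t$ in (4), together with the laws (8), whose orders are those of the $p=2$ model. On the glassy side, (5) shows that any persistent aging of the correlation has amplitude at most of order $\sigma_c-\sigma$.

Several questions are not settled here.

- Our estimates hold up to constant factors. We have not shown that $t^{3/2}\mathcal E(t)$ or $s^{1/2}(1-C(\lambda s,s))$ converges.
- The exponent $\delta$ is small. Inserting the Tracy–Widom width $\varepsilon\sim N^{-1/3}$ into the crossover time $\varepsilon^{-2}$ suggests that the critical laws persist up to times of order $N^{2/3}$.
- We have not shown that the amplitude allowed by (5) is attained at long times when $\varepsilon>0$.
- Positive temperature and the parabolically confined landscape of [1] are outside the scope of our proofs.
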